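# The Limits of Vertex Anonymisation for Counting Markov Equivalent DAGs

Claude

*Autonomous unpublished manuscript*

## Abstract

The AnonMAO algorithm of Ganian, Hamm and Talvitie counts Markov equivalent DAGs in polynomial time if the underlying chordal graph has a clique-tree with polynomially many subtrees. We determine how far this guarantee can be improved. If the graph has $n$ vertices, its clique-tree has $\rho$ subtrees, and its largest induced thick spider has $\sigma$ legs, then AnonMAO runs in time $\min\{\rho,n^{\sigma},2^{n/2}\}\cdot n^{O(1)}$. All three terms are tight, and even perfect isomorphism testing would not improve the base $\sqrt2$.

Unweighted counting is now known to be polynomial on all chordal graphs, by a different method. We show that AnonMAO also solves a weighted problem, in which a DAG with $j$ invisible edges has weight $q^j$, and that here its limits bind all algorithms. Fix a rational $q\notin\{-1,0,1\}$. On a class of chordal graphs closed under induced subgraphs and true twins, either AnonMAO runs in polynomial time or the weighted problem is #P-hard. Under the Strong Exponential Time Hypothesis, the weighted problem cannot be solved in time $\rho^{1-\varepsilon}n^{O(1)}$ for any $\varepsilon>0$.

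## 1 Introduction

Observational data generally determine a causal DAG only up to Markov equivalence, so one often needs to count the members of an equivalence class. This task reduces to #MAO, the problem of counting the moral acyclic orientations (MAOs) of a connected chordal graph (Gillispie and Perlman 2002).

Ganian, Hamm and Talvitie (2020; 2022) proposed the algorithm AnonMAO for #MAO. It branches on the source of the orientation and stores solved subinstances while forgetting the names of their dominating vertices. They showed that at most $\rho^2n$ subinstances are stored if the input has a clique-tree with $\rho$ subtrees. Their 2020 paper ends with a family of graphs, the *thick spiders*, on which about $2^{n/2}$ subinstances are stored.

This leaves three questions. Are spiders the only obstruction? Would a stronger form of anonymisation help, given that the subinstances of a spider fall into few isomorphism classes? And do $\rho$ and the spiders say anything about other algorithms?

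**Related Work.** AnonMAO builds on the RootPicking recursion of He, Jia and Yu (2015), the cores of He and Yu (2016), and the memoisation of Talvitie and Koivisto (2019). Wienöbst, Bannach and Liśkiewicz (2023) solved #MAO in polynomial time with their Clique-Picking algorithm, and showed that counting with background knowledge is #P-hard. They list $O(2^nn^4)$ as the best worst-case bound for the RootPicking family, including AnonMAO. Arenas, Schild and Subercaseaux (2026) proved that counting perfect elimination orderings is #P-complete on split graphs. We are not aware of earlier lower bounds for RootPicking with isomorphism testing, or of earlier work on the weighted problem below.

**Contribution.** Let $\sigma$ be the number of legs of a largest induced spider.

1. AnonMAO stores at most $n\cdot\min\{\rho,(n+1)^\sigma,\sqrt{2n}\,2^{n/2}\}$ subinstances (Theorem 5). It is therefore polynomial on a hereditary class exactly when the class misses some spider. For each fixed $\sigma\geq1$, the worst case is $\Theta(n^{\sigma+1})$ subinstances.
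2. There are split graphs whose subinstances have $2^{n/2-O(n/\log n)}$ different *numbers of MAOs* (Theorem 11). In particular, these subinstances are pairwise non-isomorphic.

Our main results answer the third question. Ganian et al. distinguish *root orientations* from *morally propagating orientations*. We observe that these are precisely the invisible and visible edges of Zhang (2008). When a DAG is read as an ancestral graph, its visible edges are the ones that cannot conceal a latent common cause. Let $\#\mathrm{MAO}_q$ be the problem of summing $q^{\#\text{invisible edges}}$ over all MAOs. AnonMAO solves it after a one-line change. For every fixed rational $q\notin\{-1,0,1\}$ we prove the following.

3. On a class of chordal graphs closed under induced subgraphs and true twins, $\#\mathrm{MAO}_q$ is polynomial if the class misses some spider, and #P-hard otherwise (Theorem 16).
4. Under SETH, no algorithm solves $\#\mathrm{MAO}_q$ in time $\rho^{1-\varepsilon}n^{O(1)}$. Under ETH, the exponent of $n$ must grow linearly with $\sigma$ (Theorem 18).

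So, unless $\mathrm{FP}=\#\mathrm P$, the polynomial bound of Clique-Picking extends to none of these weights, and on the classes in item 3 AnonMAO already covers every tractable case.

## 2 Preliminaries

**Graphs and Orientations.** A *UCCG* is an undirected connected chordal graph, and $n$ denotes its number of vertices. We write $[k]=\{1,\dots,k\}$, and $N(v)$ and $N[v]$ for open and closed neighbourhoods. For a possibly empty clique $K$, put
$$CN[K]=\bigcap_{v\in K}N[v],\qquad CN(K)=CN[K]\setminus K,$$
where $CN[\emptyset]$ is the whole vertex set. Vertices with equal closed neighbourhoods are *true twins*. A class of graphs is *hereditary* if it is closed under induced subgraphs, and *twin-closed* if it is closed under adding a true twin of a vertex.

A *MAO* is an acyclic orientation in which the parents of each vertex form a clique. Its edge $u\to v$ is *visible* if some parent of $u$ is not adjacent to $v$, and *invisible* otherwise. This is Zhang's (2008) definition for graphs without bidirected edges.

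**Problem Statement.** Let $\operatorname{inv}(D)$ be the number of invisible edges of $D$, and fix a nonzero rational $q$.

> $\#\mathrm{MAO}_q$: Given a UCCG $G$, compute $Z_q(G)=\sum_D q^{\operatorname{inv}(D)}$, where $D$ ranges over the MAOs of $G$.

The case $q=1$ is #MAO. A clique on $p$ vertices has $Z_q=p!\,q^{\binom p2}$. The problem on a class of graphs means the problem on its connected members.

**RootPicking and AnonMAO.** Let $r$ be a vertex of a UCCG $H$. Direct all edges at $r$ away from $r$. Then, while there is an induced $a\to b-c$, direct $b\to c$; we call this *propagation*. Denote the result by $H^r$. The components of its undirected part, other than $\{r\}$, are the *children* of $(H,r)$.

**Fact 1** (He, Jia, and Yu 2015; see also Talvitie and Koivisto 2019). *Every MAO of a UCCG $H$ has exactly one source, and every vertex is the source of some MAO. The children of $(H,r)$ are UCCGs and induced subgraphs of $H$. The MAOs with source $r$ are exactly the orientations obtained from $H^r$ by independently choosing a MAO of each child.*

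The *subinstances* of $G$ are $G$ and, recursively, all children of subinstances. RootPicking *expands* a subinstance by trying every root and solving the children.

The *record* of a subinstance consists of its set of non-dominating vertices and its number of dominating vertices. Subinstances with the same record are isomorphic, and their children have the same records. AnonMAO expands one subinstance for each record. If $\operatorname{rec}(G)$ is the number of distinct records, its running time thus lies between $\operatorname{rec}(G)$ and $\operatorname{rec}(G)\cdot n^{O(1)}$.

Let $\operatorname{val}(G)$ be the number of distinct values of $Z_1$ among the subinstances. A table holding the counts of all subinstances needs $\operatorname{val}(G)$ entries, however it is indexed. Also, isomorphic subinstances have isomorphic children. Hence RootPicking with memoisation up to isomorphism expands a member of every isomorphism class, and so performs at least $\operatorname{val}(G)$ expansions.

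**Clique-Trees and Spiders.** A *clique-tree* is a tree on the maximal cliques of a graph in which the cliques containing any one vertex form a subtree. Every chordal graph has one (Blair and Peyton 1993). We write $\rho$ for its number of nonempty subtrees.

The *(thick) spider* with $s$ legs consists of a clique $v_1,\dots,v_s$ and an independent set $u_1,\dots,u_s$, where $u_i$ is adjacent to $v_j$ exactly if $i\ne j$. It is the graph $G_{2s}$ of Ganian et al. (2020). Let $\sigma(G)$ be the largest $s\geq 0$ for which it is an induced subgraph of $G$.

**Complexity Assumptions.** Hardness refers to polynomial-time Turing reductions. ETH states that, for some $\delta>0$, 3-SAT on $\nu$ variables cannot be solved in time $2^{\delta\nu}\nu^{O(1)}$. SETH states that for every $\delta<1$ there is a $\kappa$ for which the same holds for $\kappa$-SAT (Impagliazzo and Paturi 2001).

## 3 The Subinstances of AnonMAO

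We describe subinstances by cliques instead of clique-tree sub-blocks. Related structural facts are used by Ganian et al. (2020) and Wienöbst et al. (2023).

**Lemma 2.** *Let $C$ be a child of $(H,r)$, and let $K$ be the set of vertices with a directed edge into $C$ in $H^r$. Then $K$ is a clique and $C$ is a component of $H[CN(K)]$. Moreover, every component of $H[N(r)]$ is a child.*

*Proof.* Suppose $a\to b$, and let $b-c$ be an edge of $C$. Since $C$ is induced, $a\notin C$. Since propagation has finished, $a$ is adjacent to $c$. If $c\to a$, then a MAO of $C$ with source $b$ would create a directed triangle, contrary to Fact 1. So $a\to c$. By connectivity, every vertex of $K$ is a parent of every vertex of $C$, and by morality $K$ is a clique.

Suppose that $w\in CN(K)$ lies outside $C$ and is adjacent to $b\in C$. Then $b\to w$, because $w\notin K$. As $b\neq r$, this was propagated from some $a\to b$ with $a$ not adjacent to $w$. But $a\in K$, a contradiction.

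For the last claim, all edges between $N(r)$ and other vertices are directed. Suppose that $b\to c$ is the first edge inside $N(r)$ to be directed, and that it is propagated from $a\to b$. Then $a\neq r$, and morality at $b$ gives $a\in N(r)$. So $a\to b$ is an earlier such edge, a contradiction. □

**Lemma 3.** *The subinstances of $G$ are exactly the components of the graphs $G[CN(K)]$, where $K$ ranges over all cliques.*

*Proof.* The empty clique gives $G$. Let $H$ be a component of $G[CN(K_0)]$, and let $C$ and $K$ be as in Lemma 2. Then $K_0\cup K$ is a clique and $C$ is a component of $G[CN(K_0\cup K)]$. So every subinstance has the stated form.

Conversely, let $r\in K$. By induction on $|K|$, the component $H$ of $G[CN(K\setminus\{r\})]$ containing $r$ is a subinstance. The neighbourhood of $r$ in $H$ is $CN(K)$, and its components are children by Lemma 2. □

**Lemma 4.** *For every UCCG $H$,*
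$$Z_q(H)=\sum_{r\in V(H)}q^{\deg_H(r)}\prod_{C\text{ child of }(H,r)}Z_q(C).$$

*Proof.* Consider a MAO with source $r$. The edges at $r$ are invisible, and propagated edges are visible. By Lemma 2, the parents that a child $C$ has outside itself are adjacent to all of $C$. They therefore do not affect the visibility of edges inside $C$. Now apply Fact 1. □

Since $Z_q$ is invariant under isomorphism, AnonMAO solves $\#\mathrm{MAO}_q$ once the factor $q^{\deg_H(r)}$ is inserted. The records are unchanged, and all numbers have polynomial length.

The second bound below adapts the argument by minimal generators that Albano and Chornomaz (2015) use for concept lattices.

**Theorem 5.** *Let $G$ be a UCCG with a clique-tree that has $\rho$ subtrees. Then*
$$\operatorname{rec}(G)\le n\cdot\min\bigl\{\rho,\ (n+1)^{\sigma(G)},\ \sqrt{2n}\,2^{n/2}\bigr\}.$$

*Proof.* Let $\lambda$ be the number of distinct sets $CN[K]$. Fix one such set $W$, and let $D$ be the set of dominating vertices of $G[W]$. Every clique $K$ with $CN[K]=W$ lies in $D$. If $K\ne D$, then $G[W\setminus K]$ is connected and has record $(W\setminus D,|D|-|K|)$, which leaves at most $|D|$ possibilities. If $K=D$, there are at most $|W\setminus D|$ components. By Lemma 3, $\operatorname{rec}(G)\le n\lambda$.

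The set $CN[K]$ is the union of the maximal cliques containing $K$. These form a subtree, so $\lambda\le\rho$.

Next, let $K$ be inclusion-minimal with $CN[K]=W$. For each $v\in K$ choose $u_v\in CN[K\setminus\{v\}]\setminus W$. This vertex lies outside $K$ and is adjacent to all of $K$ except $v$. For $v\ne w$, the vertices $u_v$ and $u_w$ are distinct. They are also non-adjacent, since otherwise $u_v,w,v,u_w$ would induce a 4-cycle. We have found a spider with $|K|$ legs. Hence $|K|\le\sigma(G)$ and $\lambda\le(n+1)^{\sigma(G)}$.

Finally, root the clique-tree at a largest clique, of size $\omega$. Every other node introduces a new vertex, so there are at most $n-\omega+1$ nodes and $\lambda\le2^{n-\omega+1}$. Also, $\lambda$ is at most the number of cliques, which is at most $n2^\omega$. Multiplying these bounds gives $\lambda^2\le 2n2^n$. □

**Corollary 6.** *AnonMAO runs in polynomial time on a hereditary class of chordal graphs if and only if the class misses some spider. On strongly chordal graphs it uses $O(n^3)$ records.*

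*Proof.* Sufficiency follows from Theorem 5. Necessity is the example of Ganian et al.: in a spider, any two or more of the pairs $(v_i,u_i)$ form a subinstance without dominating vertices. The spider with three legs is the 3-sun, which is not an induced subgraph of a strongly chordal graph (Farber 1983). □

## 4 Instances with Many Distinct Subinstances

**Graphs of Set Systems.** All our lower bounds use one construction.

**Definition 7.** *A* set system *consists of a finite set $A$, distinct nonempty proper subsets $S_i$ of $A$, and positive integer weights $p_i$. Its* graph *consists of a clique $A$ and disjoint cliques $U_i$ of size $p_i$, where $U_i$ is completely joined to $S_i$. There are no other edges.*

This graph is a UCCG, and it is a split graph if all weights are 1.

**Observation 8.** *Let $G$ be the graph of a set system.*

*(a) If the sets are partitioned into $\ell\geq1$ chains under inclusion, then $\sigma(G)\le\ell$, and $G$ has a clique-tree in which one path per chain is attached to the node $A$.*

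*(b) If the complements $A\setminus S_i$ are pairwise disjoint, then $G$ belongs to every hereditary twin-closed class that contains all spiders.*

*Proof.* (a) Along each path, list the cliques $S_i\cup U_i$ by decreasing $S_i$. In an induced spider with at least two legs, each $v_j$ has two non-adjacent neighbours and so lies in $A$. The vertices $u_j$ then lie in cliques $U_i$ whose sets are pairwise incomparable.

(b) Take a spider with one leg for each set and one extra leg $(v_0,u_0)$. Delete $u_0$. Replace $v_i$ by the clique $A\setminus S_i$, replace $u_i$ by $U_i$, and replace $v_0$ by the possibly empty clique $\bigcap_iS_i$. □

For $X\subsetneq A$, let $H_X$ be the subgraph induced by $A\setminus X$ and all $U_i$ with $X\subsetneq S_i$. It is a component of $G[CN(X)]$ and thus a subinstance, and $H_\emptyset=G$. Put $\zeta(A)=1$ and
$$c(X)=\sum_{i:X\subseteq S_i}p_i,\qquad 
\zeta(X)=\frac{Z_q(H_X)}{q^{\binom{|A\setminus X|}2}\prod_{i:X\subsetneq S_i}p_i!\,q^{\binom{p_i}2}} .$$
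We write $X+v$ for $X\cup\{v\}$ and $p^{\overline e}$ for $p(p+1)\cdots(p+e-1)$.

**Lemma 9.** *For $X\subsetneq A$ and $e_i=|S_i\setminus X|$,*
$$\zeta(X)=\sum_{v\in A\setminus X}q^{c(X+v)}\zeta(X+v)+\sum_{i:X\subsetneq S_i}p_i^{\overline{e_i}}\,q^{(p_i-|A\setminus S_i|)e_i}\,\zeta(S_i).\tag{1}$$
*If all weights are 1, then with $g(e)=e\cdot e!$,*
$$Z_1(H_X)=|A\setminus X|!+\sum_{i:X\subsetneq S_i}g(e_i)\,Z_1(H_{S_i}).\tag{2}$$

*Proof.* We apply Lemma 4 to $H_X$. Propagation has finished once, in each undirected component, all vertices have the same parents.

Let the root be $v\in A\setminus X$. Direct the edges at $v$ and the edges from $N(v)$ to the non-neighbours of $v$. This finishes propagation. The children are $H_{X+v}$ (absent if $X+v=A$) and those cliques $U_i$ of $H_X$ that are not part of $H_{X+v}$. The degree of $v$ is $|A\setminus X|-1+c(X+v)$. This gives the first sum.

Let the root be $r\in U_i$. Again the edges from $N(r)$ to the non-neighbours of $r$ are directed outwards. Suppose that $U_j$ belongs to $H_X$ and that there is some $a\in S_i\setminus S_j$. Then $a\to w$ propagates to $w\to u$ for all $w\in S_j\setminus S_i$ and $u\in U_j$. This finishes propagation, and the children are these cliques $U_j$, the graph $H_{S_i}$, and the clique $N(r)$.

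The $p_i$ choices of $r$, the factor $q^{\deg(r)}$ and the child $N(r)$ together contribute $p_i\,(p_i+e_i-1)!\,q^{\binom{p_i+e_i}2}$. Normalising gives the second sum, because for $b=|A\setminus S_i|$,
$$\tbinom{p_i+e_i}2-\tbinom{p_i}2+\tbinom b2-\tbinom{b+e_i}2=(p_i-b)e_i.$$

For $q=1$ and unit weights, $\zeta(X)=Z_1(H_X)$. Equation (2) follows from (1) by induction on $|A\setminus X|$, using $e\,g(e-1)+e!=g(e)$. □

**Tightness of Theorem 5.** We first settle the exponent for bounded $\sigma$.

**Proposition 10.** *For fixed $s\ge1$, the largest value of $\operatorname{rec}(G)$ among UCCGs with at most $n$ vertices and $\sigma(G)\le s$ is $\Theta(n^{s+1})$. For $s\ge2$, the same holds among UCCGs that have a clique-tree with at most $s$ leaves. In particular, it is $\Theta(n^3)$ for interval graphs.*

*Proof.* A subtree is determined by its leaves, so $s$ leaves imply $\rho\le n^s$. The upper bounds thus follow from Theorem 5.

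Let $A$ consist of elements $v_{i,j}$ for $i\in[s]$, $j\in[a]$, and $a$ further elements. Take the sets $A\setminus\{v_{i,1},\dots,v_{i,j}\}$ with unit weights. They form $s$ chains, so Observation 8(a) applies, and the graph has $(2s+1)a$ vertices. For $(j_1,\dots,j_s,d)\in[a]^{s+1}$, let $A\setminus X$ consist of all $v_{i,j}$ with $j\le j_i$ and $d$ of the further elements. Exactly these $d$ vertices are dominating in $H_X$. We obtain $a^{s+1}$ distinct records. □

The next construction uses the solution of the coin-weighing problem (Erdős and Rényi 1963; Lindström 1965): *for every $k\geq2$ there are vectors $\beta^1,\dots,\beta^k\in\{0,1\}^t$, with $t=O(k/\log k)$, whose $2^k$ subset sums in $\mathbb Z^t$ are distinct.*

**Theorem 11.** *For infinitely many $n$ there is a connected split graph $G$ on $n$ vertices with $\operatorname{val}(G)\ge2^{n/2-O(n/\log n)}$. It has a clique-tree for which $\operatorname{val}(G)\geq\rho^{1-o(1)}$.*

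*Proof.* Let $P$ be a poset without a greatest element, and write ${\downarrow}x=\{y: y\le x\}$. Take $A=P$ and the sets $P\setminus{\downarrow}x$ with unit weights. For a nonempty down-set $I$, put $F(I)=Z_1(H_{P\setminus I})$. By (2) and $g(0)=0$,
$$F(I)=|I|!+\sum_{x\in I}g(|I|-|{\downarrow}x|)\,F({\downarrow}x).\tag{3}$$
Take vectors $\beta^i$ as above, padded with zeros so that $t^2\ge4(k+1)$. We build $P$ in three steps.

*Step 1.* Level 0 consists of $c_1<c_2$ and an incomparable element $c_3$. Level $j\in[t]$ consists of $a_j$ and $b_j$. Let
$${\downarrow}a_1=\{a_1,c_1,c_2\},\qquad{\downarrow}b_1=\{b_1,c_1,c_3\}.$$
For $j\ge2$, put $a_j$ above $a_{j-1}$, put $b_j$ above $b_{j-1}$, and put both above all levels up to $j-2$. Then $|{\downarrow}a_j|=|{\downarrow}b_j|=2j+1$.

Let $\delta_j=F({\downarrow}b_j)-F({\downarrow}a_j)$. Equation (3) gives $F({\downarrow}a_1)=6+4+3$ and $F({\downarrow}b_1)=6+4+4$, so $\delta_1=1$. For $j\ge2$, all terms cancel except those of level $j-1$. Hence $\delta_j=g(2)\delta_{j-1}=4^{j-1}$.

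*Step 2.* Add copies $a_j'$ and $b_j'$, lying above exactly the elements strictly below $a_j$ and $b_j$, respectively. A copy has the same value of $F$ as its original.

*Step 3.* Add maximal elements $x_1,\dots,x_k$. Put $x_i$ above all elements of Step 1. For each $j$, also put it above $b'_j$ if $\beta^i_j=1$, and above $a'_j$ otherwise. Then $|{\downarrow}x_i|=3t+4$, and (3) gives
$$F({\downarrow}x_i)=\gamma+\sum_{j=1}^t\beta^i_jw_j,\qquad w_j=4^{j-1}g(3t+3-2j),$$
where $\gamma$ does not depend on $i$. We have $w_j/w_{j+1}>t^2/4\ge k+1$. Thus a sum $\sum_jn_jw_j$ with integers $0\le n_j\le k$ determines all the $n_j$.

For $Y\subseteq[k]$ of size $\lfloor k/2\rfloor$, let $I_Y=P\setminus\{x_i:i\notin Y\}$. By (3),
$$F(I_Y)=\gamma'+\gamma''\sum_{i\in Y}F({\downarrow}x_i),$$
where $\gamma'$ and $\gamma''>0$ do not depend on $Y$. So $F(I_Y)$ determines $\sum_{i\in Y}\beta^i$, and hence $Y$. It follows that $\operatorname{val}(G)\ge\binom k{\lfloor k/2\rfloor}$, while $n=2(k+4t+3)$. The star-shaped clique-tree has $\rho=2^{n/2}+n/2$. □

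A superpolynomial bound already holds for spiders with twins.

**Lemma 12.** *Every hereditary twin-closed class containing all spiders has infinitely many UCCGs $G$ with $\operatorname{val}(G)=2^{\Omega(\sqrt n)}$.*

*Proof.* Take unit weights, disjoint complements $A\setminus S_i$ of sizes $i=1,\dots,k$, and $3k$ further elements. Observation 8(b) applies, and $n=O(k^2)$. For $Y\subseteq[k]$, let $X=\bigcup_{i\notin Y}(A\setminus S_i)$ and $\omega=3k+\sum_{i\in Y}i$. By (2),
$$Z_1(H_X)=\omega!+\sum_{i\in Y}g(\omega-i)\,i!.$$
At least $2^k/(k^2+1)$ sets $Y$ share the same $\omega$. For $i<k$, the ratio of the terms for $i$ and $i+1$ exceeds $(\omega-i)/(i+1)>2$. These sets therefore give distinct values. □

## 5 Intractable Instances of $\#\mathrm{MAO}_q$

We now turn to arbitrary algorithms. In this section and the next, $q\notin\{-1,0,1\}$ is a fixed rational.

**Prefix Polynomials.** Given an ordering of $A$, let $X_j$ be the set of its first $j$ elements. The *prefix polynomial* of a set system is
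$$\Phi(x)=\sum_{\text{orderings of }A}x^{c(X_1)+\dots+c(X_{|A|})}.$$
It is what (1) would compute without its second sum. We remove that sum by interpolation over amplified instances, in the tradition of Valiant (1979) and Jaeger, Vertigan and Welsh (1990).

**Lemma 13.** *Let a set system have a graph with $n$ vertices, and let $G_t$ be its graph after all weights are multiplied by $t$. Then $\Phi$ can be computed in time $n^{O(1)}$ from $Z_q(G_1),\dots,Z_q(G_T)$, where $T=(n+1)(n^2+1)$.*

*Proof.* Define polynomials $\Psi_X\in\mathbb Q[\tau,x]$ by $\Psi_A=1$ and
$$\Psi_X=\sum_{v\in A\setminus X}x^{c(X+v)}\Psi_{X+v}+\sum_{i:X\subsetneq S_i}(\tau p_i)^{\overline{e_i}}\,x^{p_ie_i}q^{-|A\setminus S_i|e_i}\,\Psi_{S_i}.$$
By (1), $\Psi_\emptyset(t,q^t)$ equals $Z_q(G_t)$ divided by a known factor. The second sum vanishes at $\tau=0$, so $\Psi_\emptyset(0,x)=\Phi(x)$.

A step that adds $e$ elements to $X$ has degree at most $e$ in $\tau$ and at most $en$ in $x$. Hence $t\mapsto\Psi_\emptyset(t,q^t)$ is a linear combination of the $T$ sequences $t^a(q^b)^t$ with $0\le a\le n$ and $0\le b\le n^2$.

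The numbers $q^b$ are distinct and nonzero. So these sequences form a basis of the solutions of the order-$T$ recurrence with characteristic polynomial $\prod_b(z-q^b)^{n+1}$. The values at $t=1,\dots,T$ therefore determine the coefficients of $\Psi_\emptyset$, through a nonsingular linear system with entries of polynomial length. □

**Hardness on Spiders with Twins.** We start from perfect matchings, using the device of actual and dummy items from Garey and Johnson's (1979) treatment of partition problems.

**Lemma 14.** *The following problem is #P-hard. The input consists of $3m$ labelled items with positive integer weights, written in unary, of total weight $mB$, such that every set of weight $B$ has three items. The output is the number of partitions into sets of weight $B$.*

*Proof.* Counting perfect matchings in bipartite graphs is #P-hard (Valiant 1979). Take such a graph with both sides indexed by $[h]$, with $m$ edges and no isolated vertices. Put $M=70h^2$ and $B=17M$. Every vertex $v$ receives $\deg(v)$ items, one of which is *special*, and every edge receives one item.

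- At a left vertex $i$, the special item weighs $4M+3i+1$ and the others weigh $4M+3i$.
- At a right vertex $j$, the special item weighs $6M+3hj$ and the others weigh $6M+3hj+1$.
- The item of an edge $ij$ weighs $7M-3i-3hj-1$.

The total weight is $mB$. Every weight is within $M/10$ of $4M$, $6M$ or $7M$. So a set of weight $B$ has at most four items, and their leading coefficients sum to 17. This forces one item of each kind.

Reducing modulo 3 shows that its two vertex items are both special or both non-special. If they belong to $i'$ and $j'$ and the edge is $ij$, then $i'+hj'=i+hj$, so $i'=i$ and $j'=j$. Conversely, all such triples weigh $B$.

In a partition, the edges grouped with special items thus form a perfect matching. Each perfect matching arises from exactly $\prod_v(\deg(v)-1)!$ partitions. □

The polynomials in the next lemma are permanents of Vandermonde matrices, and so are specialisations of monomial symmetric polynomials. The algebraic complexity of the latter is studied by Curticapean, Limaye and Srinivasan (2022) and Bläser et al. (2026). We give a direct proof of the statement we need. It isolates solutions by the order of a pole, a technique developed for other ordering problems by Arenas et al. (2026).

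**Lemma 15.** *Computing $\Phi$ is #P-hard for set systems with unary weights in which every complement $A\setminus S_i$ is a single element.*

*Proof.* Take an instance of Lemma 14 with weights $p_1,\dots,p_k$, where $k=3m$. For $d\ge0$, let $A$ consist of $[k]$ and $d$ further elements, and let $S_i=A\setminus\{i\}$ have weight $p_i$. Denote the prefix polynomial by $\Phi_d$. For a primitive $B$-th root of unity $\eta$, put
$$R(z)=\sum_{d\ge0}\Phi_d(\eta)\,\frac{z^d}{d!}.$$

Up to permuting the further elements, an ordering of $A$ consists of an ordering $\pi$ of $[k]$ and the numbers of further elements in its $k+1$ gaps. Let $s_j$ be the total weight of the last $j$ items of $\pi$. A prefix $X$ that omits exactly $j$ items has $c(X)=s_j$. Since $\eta^{s_k}=1$, we obtain
$$R(z)=\sum_\pi\prod_{j=0}^k\frac{\eta^{s_j}}{1-z\eta^{s_j}}.\tag{4}$$
Hence $(1-z^B)^{k+1}R(z)$ is a polynomial of degree less than $B(k+1)$. The polynomials $\Phi_d$ with $d<B(k+1)$ therefore determine the rational function $R$. We can compute it in polynomial time, because $\mathbb Q(\eta)$ has degree less than $B$.

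The $s_j$ increase strictly from $0$ to $mB$. So each summand of (4) has a pole of order at most $m+1$ at $z=1$. Equality holds exactly if $\pi$ splits into consecutive triples of weight $B$. With $\varphi(s)=\eta^s/(1-\eta^s)$, this gives
$$\lim_{z\to1}(1-z)^{m+1}R(z)=\sum_{\text{such }\pi}\ \prod_{j:\,B\nmid s_j}\varphi(s_j).$$

Consider one triple, and let $\varphi_1,\varphi_2,\varphi_3$ be the values of $\varphi$ at its three weights. Modulo $B$, its two inner partial sums are the weight of its last item and the negated weight of its first item. Since $\varphi(-s)=-1-\varphi(s)$, its six orderings contribute
$$-\sum_{a\ne b}\varphi_a(1+\varphi_b)=2-2\Bigl(\prod_a(1+\varphi_a)-\prod_a\varphi_a\Bigr)=2 .$$
The last equality holds because $\prod_a\varphi_a/(1+\varphi_a)=\eta^B=1$.

The limit is therefore $2^m m!$ times the number of partitions, and it can be read off from $R$. □

We can now state the dichotomy.

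**Theorem 16.** *Let $\mathcal G$ be a hereditary twin-closed class of chordal graphs, and fix a rational $q\notin\{-1,0,1\}$.*

*(a) If $\mathcal G$ misses some spider, then AnonMAO solves #MAO and $\#\mathrm{MAO}_q$ on $\mathcal G$ in polynomial time.*

*(b) Otherwise $\#\mathrm{MAO}_q$ is #P-hard on $\mathcal G$. Moreover, RootPicking for #MAO needs $2^{\Omega(\sqrt n)}$ expansions on infinitely many graphs in $\mathcal G$, even with memoisation up to isomorphism.*

*Proof.* Part (a) follows from Lemma 4 and Theorem 5. For (b), apply Lemma 13 to the set systems of Lemma 15. All the graphs $G_t$ have polynomial size, and they lie in $\mathcal G$ by Observation 8(b). The last claim follows from Lemma 12. □

## 6 On the Dependence on the Number of Subtrees

Theorem 5 lowers the dependence on $\rho$ from quadratic to linear. We show that under SETH the exponent cannot be lowered further for $\#\mathrm{MAO}_q$. As is common in such reductions (see Pătraşcu and Williams 2010), we split the variables into groups. Each group becomes one path of the clique-tree.

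**Lemma 17.** *Fix $\kappa$ and $h\ge2$. Given a $\kappa$-CNF formula on $\nu$ variables, where $h$ divides $\nu$, one can construct an integer $\Delta$ and a set system such that:*

1. *the formula is satisfiable if and only if $\deg\Phi>\Delta$;*
2. *the graph has $n\le2^{(\kappa+2)\nu/h}\nu^{O(1)}$ vertices;*
3. *the sets form $h+2$ chains, and the clique-tree of Observation 8(a) has $O(2^\nu)$ subtrees.*

*The construction takes time $n^{O(1)}$, with an exponent independent of $\kappa$ and $h$.*

*Proof.* Let the formula have $m=O(\nu^\kappa)$ clauses, and put $b=\kappa+2$. Set $L_i=2^{\nu/h}-1$ for $i\in[h]$ and $L_{h+1}=L_{h+2}=1$. Let
$$\Omega=\prod_{i=1}^{h+2}\{0,\dots,L_i\},\qquad\Lambda=\sum_iL_i.$$
Order $\Omega$ coordinatewise, and write $|y|$ for the coordinate sum of $y$.

Split the variables into $h$ equal groups, and read $y_i$ as an assignment to group $i$. Let $\operatorname{viol}(y)$ be the number of violated clauses, and define
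$$Q(y)=y_{h+1}\,(1-y_{h+2})\,(1-\operatorname{viol}(y)).$$
A *staircase* is a sequence $y^0,\dots,y^\Lambda$ from the least to the greatest point of $\Omega$ that raises one coordinate by 1 in each step.

If the formula is unsatisfiable, then $Q\le0$ everywhere. Otherwise, move to a satisfying assignment, raise coordinate $h+1$, raise coordinate $h+2$, and continue arbitrarily. Along this staircase $Q$ sums to 1. So the formula is satisfiable exactly if some staircase has $\sum_{j<\Lambda}Q(y^j)>0$.

*Representing $Q$ by points.* Call $v\in\Omega$ *sparse* if it has at most $b$ nonzero coordinates. By inclusion–exclusion, $Q(y)=\sum_{v\le y}\partial Q(v)$, where
$$\partial Q(v)=\sum_{J\subseteq\operatorname{supp}v}(-1)^{|J|}Q(v-\mathbf 1_J).$$
The function $Q$ is a sum of $m+1$ functions with values in $\{-1,0,1\}$, each depending on at most $b$ coordinates. Hence $\partial Q$ vanishes at non-sparse points, and $|\partial Q|<M$ for $M=2^b(m+1)+1$.

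We remove the negative values by adding a function of $|y|$ alone. Let $\theta(s)=\sum_{j=0}^b\binom sj$. Then $\theta(|y|)$ counts the subsets of size at most $b$ of $\{(i,a):1\le a\le y_i\}$. Classify these subsets by the largest $a$ they contain for each $i$, taken to be 0 if there is none. This gives $\theta(|y|)=\sum_{v\le y}\mu(v)$, where $\mu(v)$ is a positive integer for sparse $v$ and zero otherwise.

Let $A$ have $M\mu(v)+\partial Q(v)\ge1$ elements *located* at each sparse point $v$. The number of elements located at or below $y$ is then
$$E(y)=M\theta(|y|)+Q(y).$$

*The sets.* For $a\in[L_i]$, let $S_{i,a}$ consist of the elements whose location has $i$-th coordinate less than $a$, and give it weight 1. Every point on a coordinate axis is occupied, so these sets are distinct, nonempty and proper.

They form $h+2$ chains, of lengths $L_i$. The clique-tree thus has $\prod_i(L_i+1)+\sum_i\binom{L_i+1}2=O(2^\nu)$ subtrees. The graph has $M\theta(\Lambda)+\Lambda$ vertices, and it can be built by enumerating the $\theta(\Lambda)$ subsets above. This proves properties 2 and 3 and the time bound.

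*The degree of $\Phi$.* For nonempty $X\subseteq A$, let $y(X)$ be the coordinatewise maximum of the locations in $X$. Then $c(X)=\Lambda-|y(X)|$. We claim that
$$\deg\Phi=\max_{\text{staircases}}\ \sum_{j<\Lambda}E(y^j).\tag{5}$$
For a staircase and $w\in A$, let $t(w)$ be the first $j$ such that $w$ is located at or below $y^j$. The sum in (5) equals $\sum_w(\Lambda-t(w))$.

Given a staircase, order $A$ by increasing $t$. The prefix $X$ ending in $w$ then satisfies $|y(X)|\le t(w)$, which proves "$\ge$". Given an ordering, choose a staircase through all the points $y(X_j)$. The prefix $X$ ending in $w$ then satisfies $t(w)\le|y(X)|$, which proves "$\le$".

Every staircase has $|y^j|=j$. So (5) yields property 1 with $\Delta=M\sum_{j<\Lambda}\theta(j)$. □

**Theorem 18.** *Fix a rational $q\notin\{-1,0,1\}$. Let $\mathcal G_\ell$ consist of the UCCGs with $\sigma\le\ell$ that are supplied with a clique-tree having $\ell$ leaves, and let $\rho$ refer to that clique-tree.*

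*(a) Under SETH, for all $\varepsilon\in(0,1)$ and $\alpha>0$ there is an $\ell$ such that $\#\mathrm{MAO}_q$ cannot be solved on $\mathcal G_\ell$ in time $O(\rho^{1-\varepsilon}n^\alpha)$.*

*(b) Under ETH, there is a $\gamma>0$ such that, for all sufficiently large $\ell$, it cannot be solved on $\mathcal G_\ell$ in time $O(n^{\gamma\ell})$.*

*Proof.* Put $\ell=h+2$, and add unused variables so that $h$ divides $\nu$. Lemmas 17 and 13 decide satisfiability with $O(n^3)$ evaluations of $Z_q$ on graphs with $O(n^4)$ vertices, plus $n^{O(1)}$ time. Multiplying the weights changes neither the chains nor the shape of the clique-tree. So all these graphs lie in $\mathcal G_\ell$ and have $\rho=O(2^\nu)$.

(a) Let $\kappa$ be given by SETH for $\delta=1-\varepsilon/2$. The assumed algorithm would solve $\kappa$-SAT in time
$$2^{(1-\varepsilon)\nu}\cdot2^{(4\alpha+O(1))(\kappa+2)\nu/h}\cdot\nu^{O(1)}.$$
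For a sufficiently large constant $h$, this is at most $2^{\delta\nu}\nu^{O(1)}$, a contradiction.

(b) Let $\delta$ be given by ETH, and take $\kappa=3$ and $\gamma=\delta/40$. The total time is $2^{5(4\gamma\ell+O(1))\nu/h}\nu^{O(1)}$. For all sufficiently large $h$, this is again at most $2^{\delta\nu}\nu^{O(1)}$. □

## 7 Conclusion

On hereditary classes, the example that closes the paper of Ganian, Hamm and Talvitie is the only obstruction to their algorithm. AnonMAO has worst-case base $\sqrt2$, and isomorphism testing cannot lower it. For counting weighted by invisible edges, the same example marks the boundary of #P-hardness on hereditary twin-closed classes, and linear dependence on the number of subtrees is optimal under SETH.

The lower bounds for arbitrary algorithms concern rational $q\notin\{-1,0,1\}$. For $q=1$ our bounds apply only to RootPicking, as Clique-Picking shows they must. We leave open the complexity of $q=-1$ on general UCCGs, the classification of $\#\mathrm{MAO}_q$ on hereditary classes that are not twin-closed, and whether some other method solves $\#\mathrm{MAO}_q$ with a base below $\sqrt2$.
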